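# Nonlinear Unknown Input Observability: The Worst-Case Order of the Lie Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a smooth input-affine system with $n$ states and $m\ge1$ unknown inputs. Its locally observable functions are generated by Lie derivatives of the outputs, taken after the unknown inputs and their time derivatives have been appended to the state. We determine, up to lower-order terms, the order at which this computation can be stopped at generic points. For $n\ge2$, order $(m+1)\lfloor 3n/2\rfloor+n-1$ suffices. The system may be time-varying, may have any number of known inputs and outputs, and need not be canonic with respect to its unknown inputs. For $n\ge3$, we give an observable polynomial system that needs order at least $m\lfloor(3n-1)/2\rfloor+n-1$. The worst-case order is therefore $\frac32mn+O(m+n)$. For odd $n$, the two bounds differ by $(3n-1)/2$, whatever the value of $m$.

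## 1. Introduction

When all inputs are known, generic local observability is decided by Lie derivatives of order at most $n-1$ [2]. With unknown inputs, the state can be extended by these inputs and their derivatives [3, 4]. The extended state grows at every step, so the usual stopping rule is lost. The resulting tests may remain inconclusive [5], although their matrices can be computed efficiently for rational systems [6].

The closest earlier results on termination are the following.

- For driftless systems with one unknown input acting directly on an output derivative, Martinelli gave a recursion in the original state space [7]. Sarafrazi, Kotta and Bartosiewicz proved that it converges within $3n-1$ steps [8].
- For systems in canonical form, meaning that the matrix $(\mathcal L_{g^j}h_s)$ has rank $m$, Martinelli proved convergence of a similar recursion within $3n-2m+1$ steps [1, Theorem 4.1].
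- For arbitrary systems, the main theorem of [1] provides a terminating procedure with nested loops and state extensions. It does not say which order of differentiation is needed. The version described in [9] treats the known inputs as prescribed signals, whereas here, as in [1], they can be chosen.

This paper answers the question of the order in the general case. Its contributions are:

1. An upper bound $\frac32mn+O(m+n)$, valid at generic points of every smooth input-affine system (Theorem 1).
2. A lower bound with the same leading term (Theorem 2). In particular, no bound linear in $n+m$ holds in general.

The constant $3/2$ has the following origin. Reaching a new combination of the unknown inputs can cost $n$ differentiations. That combination can contain derivatives of the unknown inputs, and eliminating them has a further cost. We show that, when new combinations appear one at a time, the two costs add up to at most $3n/2$, apart from a bounded number of initial combinations. The obstruction comes from the second variation of the outputs (Proposition 2).

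We use several known ideas: the linear algebra of differentials [10], generic inputs as a substitute for switching inputs [12], and formal pseudo-differential operators [14]. Proposition 1 is in the spirit of the Jacobi-type bounds on index and order in [11]. The obstruction is related to the commutation conditions for removing input derivatives from state equations [13].

Section 2 defines the problem. Section 3 states the results and introduces the tools. Section 4 proves the upper bound, and Section 5 the lower bound.

## 2. System characterization and the problem of observability

### 2.1 Basic equations

We consider

$$\dot x=g^0(x,t)+\sum_{i=1}^{m_u}f^i(x,t)u_i+\sum_{j=1}^{m}g^j(x,t)w_j,\qquad y=[h_1(x,t),\dots,h_p(x,t)],\tag{1}$$

with smooth data, in a chart of dimension $n$. The $u_i$ are known. The $w_j$ are unknown smooth functions of time. On the extended space, with coordinates $t$, $x$ and $w_j^{(a)}$ ($a\ge0$), set

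$$G_0=\partial_t+g^0+\sum_jw_jg^j+\sum_{j,a}w_j^{(a+1)}\frac{\partial}{\partial w_j^{(a)}}.$$

We write $\nabla$ for the differential with respect to $x$ and the $w_j^{(a)}$.

### 2.2 Observable functions

Let $\Omega_k$ be the span of the differentials of all Lie derivatives of the outputs of order at most $k$ along $G_0,f^1,\dots,f^{m_u}$. Up to linear combinations, these are the derivatives of the output with respect to the durations of the pieces of a piecewise constant known input. Put $\Omega_\infty=\bigcup_k\Omega_k$.

Following the extended-state approach [3, 4], we call a function *observable* at a point if, near that point, it is a function of $t$ and of finitely many of these Lie derivatives. The notion is local in both the state and the unknown inputs.

For $q\ge-1$, let $\mathcal E_q$ be the span of $\nabla x$ and of the $\nabla w_j^{(a)}$ with $a\le q$. The *observability codistribution* is $\mathcal O=\Omega_\infty\cap\mathcal E_{-1}$.

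### 2.3 Generic points

Let $\mathcal R$ be the countable ring generated over $\mathbb Q$ by the coordinates and by all partial derivatives of the data in (1). A point is *generic* if every element of $\mathcal R$ is either nonzero there or identically zero nearby. Boundaries of zero sets are nowhere dense, so the generic points form a dense residual set.

At a generic point, the germs of $\mathcal R$ have a field of fractions $K_0$. The rank of a finite matrix over $K_0$ equals its rank at that point and at all nearby points.

## 3. The solution

**Algorithm 1.** Set $\widehat k=(m+1)\lfloor3n/2\rfloor+n-1$.

1. Start from $\Omega_0=\operatorname{span}\{\nabla h_1,\dots,\nabla h_p\}$.
2. For $k<\widehat k$, set $\Omega_{k+1}=\Omega_k+\mathcal L_{G_0}\Omega_k+\sum_i\mathcal L_{f^i}\Omega_k$.
3. Return $\Omega_{\widehat k}\cap\mathcal E_{-1}$.

Only a basis has to be kept at each step, and $\dim\Omega_k\le n+mk$.

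**Theorem 1.** *Let $n\ge2$ and $m\ge1$. At every generic point of (1),*

$$\Omega_\infty\cap\mathcal E_{n-1}=\Omega_{\widehat k}\cap\mathcal E_{n-1}.$$

*In particular, Algorithm 1 returns $\mathcal O$. A smooth function $\theta(t,x,w,\dots,w^{(n-1)})$ is observable at a generic point if and only if $\nabla\theta\in\Omega_{\widehat k}$ near that point.*

**Theorem 2.** *Let $n\ge3$, $m\ge1$ and $\check k=m\lfloor(3n-1)/2\rfloor+n-1$. There is a time-invariant polynomial system (1), with one known input and one output, whose state is observable everywhere, and for which $\nabla x_n\notin\Omega_{\check k-1}$ at all points of a nonempty open set.*

### 3.1 Ingredients of the solution

#### The derivations

Fix a generic point. Adjoin to $K_0$ indeterminates $u_i^{(a)}$, with $\nabla u_i^{(a)}=0$, and call the resulting field $K$. We work over $K$, which does not change any rank. Set

$$G=G_0+\sum_iu_if^i+\sum_{i,a}u_i^{(a+1)}\frac{\partial}{\partial u_i^{(a)}}.$$

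For a scalar $b$, we write $\dot b$ and $b^{(l)}$ for its derivatives along $G$. Derivations act on forms by Lie derivative and on vector fields by Lie bracket. Define two families, indexed by all integers, by

$$\phi^i_{-1-a}=\frac{\partial}{\partial u_i^{(a)}},\quad\zeta^j_a=\frac{\partial}{\partial w_j^{(a)}}\quad(a\ge0),\qquad\phi^i_{l+1}=[\phi^i_l,G],\quad\zeta^j_{a-1}=[\zeta^j_a,G].$$

Thus $\phi^i_0=f^i$ and $\zeta^j_{-1}=g^j$. We often omit the upper index.

**Lemma 1.** *A $G$-invariant space that is invariant under $\phi_l$ for all $l\ll0$ is invariant under every $\phi_l$. A finite-dimensional $G$-invariant space is invariant under every $\phi_l$ and every $\zeta_a$.*

*Proof.* Use the two recursions. For the second statement, note that a finite basis is annihilated by $\phi_l$ for $l\ll0$ and by $\zeta_a$ for $a\gg0$. ◀

#### The distribution $\Delta$

Let $\Delta=\operatorname{span}\{\phi^i_l:l\ge0\}$ and $d=\dim\Delta\le n$. These fields have only $x$-components, and those with $l<d$ already span $\Delta$. By Lemma 1, $\Delta$ is involutive and invariant under all $\phi_l$ and $\zeta_a$.

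Renumber the coordinates so that $\Delta$ has a basis $X_1,\dots,X_d$ with $X_bx_{b'}=\delta_{bb'}$ for $b'\le d$. An element of $\Delta$ that annihilates $x_1,\dots,x_d$ is zero. Hence the $X_b$ commute and do not depend on the $u_i^{(a)}$ or the $w_j^{(a)}$.

Let $\mathcal Z$ be the space of forms that annihilate $\Delta$. It is invariant under $G$ and all $\phi_l$. For $X\in\Delta$ and $\omega\in\mathcal Z$, the form $X\omega$ is $K$-linear in $X$. Therefore every $\phi_l$ preserves $\mathcal Z\cap\mathcal E_q$, and

$$\phi_l(\Omega_k\cap\mathcal Z)\subseteq\Omega_{k+\min\{d,\max(l+1,0)\}}.\tag{2}$$

#### The spaces $B_j$

Let $\mathcal A=K[G]$ be the ring of differential operators. Set

$$H=\operatorname{span}\{G^a\nabla h_s:a<n\},\qquad B_0=(H+GH)\cap\mathcal Z,\qquad B_{j+1}=B_j+\sum_{i,l}K\phi^i_lB_j.$$

Then $B_j\subseteq\Omega_{(j+1)n}\cap\mathcal Z\cap\mathcal E_{n-1}$. Since $\mathcal Z$ has codimension $d\le n$, we have $GH\subseteq H+B_0$. For the same reason, each output $h$ satisfies $Q\nabla h\in B_0$ for some monic $Q\in\mathcal A$.

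**Lemma 2.** *If $M\supseteq B_0$ is an $\mathcal A$-module of forms that is invariant under $\phi_l$ for $l<0$, then $\Omega_\infty\subseteq H+M$.*

*Proof.* The space $H+M$ is invariant under $G$, and under $\phi_l$ for $l\ll0$. By Lemma 1 it is invariant under all $\phi_l$, hence under the $f^i$ and $G_0$. It contains the $\nabla h_s$. ◀

#### Symbols

Let $\mathbb D=K((G^{-1}))$ be the skew field of series $C=\sum_{a\le a_0}C_aG^a$. The product is determined by

$$Cv=\sum_{b\ge0}v^{(b)}C^{[b]}\quad(v\in K),\qquad C^{[b]}=\sum_a\binom abC_aG^{a-b}.$$

We write $C_+$ and $C_-$ for the parts of nonnegative and negative degree. The adjoint $C\mapsto C^*$ reverses products, fixes scalars and sends $G$ to $-G$. For $C\in\mathcal A$, we write $C[\chi]$ for the result of applying $C$ to the scalar $\chi$.

The *symbol* of a form is the row

$$\sigma(\omega)=\Big(\sum_a\omega(\zeta^j_a)G^a\Big)_{j\le m}\in\mathbb D^m.$$

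The recursion for $\zeta_a$ shows that $\sigma$ is $\mathcal A$-linear. Moreover, $\omega\in\mathcal E_q$ if and only if $\deg\sigma(\omega)\le q$.

Let $\phi_l$ act on series coefficientwise. From $\phi_lG=G\phi_l+\phi_{l+1}$ we obtain, for $C\in\mathbb D$ and a row $R$,

$$\phi_l(CR)=(\phi_lC)R+\sum_{b\ge0}C^{[b]}\phi_{l+b}R.\tag{3}$$

The same formula holds for $C\in\mathcal A$ and $R\in\mathcal Z$. Descending induction on $a$ gives $[\phi_l,\zeta_a]\in\Delta$. Hence $\sigma(\phi_l\omega)=\phi_l\sigma(\omega)$ for $\omega\in\mathcal Z$.

We need two facts from linear algebra.

**(A)** Every flag in $\mathbb D^m$ has an adapted basis $e_1,\dots,e_m$ of rows of degree zero whose leading coefficient vectors are independent. It is obtained by Gaussian elimination, pivoting on entries of maximal degree. In this basis $\deg\sum c_ie_i=\max\deg c_i$. The *degree of a row modulo a subspace* is the least degree in its class.

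**(B)** If $\sigma(\omega)\in\sum\mathbb D\sigma(\omega_i)$, then $C\omega\in\sum\mathcal A\omega_i$ for some nonzero $C\in\mathcal A$. Indeed, every form generates a finite-dimensional space modulo $\bigoplus_j\mathcal A\nabla w_j\cong\mathcal A^m$, so it has a nonzero operator multiple in that module. Dependence over $\mathbb D$ of rows in $\mathcal A^m$ is equivalent to dependence over the skew field of fractions of $\mathcal A$. It remains to clear left denominators.

#### The levels

Set $U_j=\mathbb D\sigma(B_j)$, $U_{-1}=0$, $r_j=\dim U_j/U_{j-1}$, $U=\bigcup U_j$ and $\rho=\dim U\le m$. We say that a form lies in $U_j$ when its symbol does.

By (3), $\phi_lU_j\subseteq U_{j+1}$, and $r_j=0$ implies $r_{j+1}=0$. Also $\sigma(H)\subseteq U_0$. Lemma 2, applied to $M=\bigcup\mathcal AB_j$, gives $\sigma(\Omega_\infty)\subseteq U$.

**Definition.** A *successor* of $P\in B_j$ is a form $\phi^i_lP\notin U_j$ with $l$ as small as possible. Its *delay* is $L=\max(l+1,0)$, which is at most $d$. A form $P\in B_j\setminus U_{j-1}$ is *pure* if the $\phi^i_lP$ span a $K$-space of dimension at most one modulo $U_j$.

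## 4. Proof

Put $q=n-1$ and $\gamma=\lfloor3n/2\rfloor$. The proof rests on three statements, established in Section 4.2.

**Proposition 1.** *Let $P_i\in\Omega_{N_i}\cap\mathcal Z\cap\mathcal E_q$, with $N_i\ge n$, have symbols forming a basis of $U$. Let $k_i$ be the degree of $\sigma(P_i)$ modulo the span of the preceding symbols. Then $\Omega_\infty\cap\mathcal E_q\subseteq\Omega_N$, where*

$$N=n+\max_{1\le a\le\rho}\Big\{N_a+\sum_{i<a}k_i+(\rho-a+1)q\Big\}.\tag{4}$$

*If $\rho=0$, one can take $N=2n$.*

**Lemma 3.** *Let $j\ge1$ and $r_j=1$. Every successor of an element of $B_{j-1}$ is pure, and $r_{j+1}\le1$. If $r_{j+1}=1$ and $P\in B_j$ is pure, then every element of $B_j$ is congruent modulo $U_{j-1}$ to $CP$ for some $C\in\mathcal A$.*

**Proposition 2.** *Let $j\ge1$ and $r_j=r_{j+1}=1$. Let $P\in B_j$ be pure, and let its successor have delay $L$ and degree $k$ modulo $U_j$. Then $L+k\le\gamma$.*

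### 4.1 Proof of Theorem 1

The case $\rho=0$ is immediate. Otherwise, let $j_0$ be the first $j\ge1$ with $r_j=1$, or $\infty$ if there is none. We choose the $P_i$ level by level.

- For $j<j_0$, take $r_j$ elements of $B_j$ that form a basis of $U_j/U_{j-1}$. At level $j_0$, take a successor of an element of $B_{j_0-1}$. For all these forms, take $N_i=(j+1)n$.
- At each later nonempty level, take the successor of the previous form. By (2), $N_i$ increases only by its delay. By Lemma 3, all forms chosen from level $j_0$ onwards are pure.

Fix $a$. Split the expression in braces in (4) among the levels, charging each increment of $N_i$ to the level where it occurs. A level contributes at most $n+r_jq$. If $r_j\ge2$, this is at most $r_j\gamma$.

A level $j>j_0$ that precedes $P_a$ contributes at most $\gamma$, by Proposition 2. One that follows $P_a$ contributes $q\le\gamma$.

At most three levels with $r_j=1$ remain: level $0$, level $j_0$, and the level of $P_a$. Each contributes at most $2n-1=\gamma+\lfloor(n-1)/2\rfloor$. Hence

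$$N\le n+\rho\gamma+3\lfloor(n-1)/2\rfloor\le\widehat k.$$

This proves the equality in the theorem. The statement about $\theta$ follows from the constant rank theorem, since all ranks involved are locally constant. ◀

### 4.2 Intermediate technical results

#### Proof of Proposition 1

By (A), write $\sigma(P_i)=\sum_{a\le i}c_{ia}e_a$, with $\deg c_{ia}\le q$ and $\deg c_{ii}=k_i$. For $0\le l\le q-k_i$, we construct

$$E_{i,l}=\sum_{a\le i}C_aP_a,\qquad C_i=G^l.$$

For $a=i-1,\dots,1$, choose $C_a=-\big(\sum_{a'>a}C_{a'}c_{a'a}c_{aa}^{-1}\big)_+$. The $e_a$-coordinate of $\sigma(E_{i,l})$ then has degree less than $k_a$, so $E_{i,l}\in\mathcal E_q$. By induction, $\deg C_a\le\sum_{a'\ge a}(q-k_{a'})$.

Set $S_k=\Omega_k\cap\mathcal Z\cap\mathcal E_q$. All $E_{i,l}$ lie in $S_{N'}$, where

$$N'=\max_a\Big\{N_a+\sum_{a'\ge a}(q-k_{a'})\Big\}\ge n.$$

For $\rho=0$, take $N'=n$. The $E_{i,l}$ are independent over $K$, by triangularity. The forms $E_i=E_{i,q-k_i}$ have independent coefficient vectors at order $q$.

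Since $\sigma(\Omega_\infty)\subseteq U$, the leading coefficient vectors of elements of $\Omega_\infty$ at any order $a\ge0$ lie in a space of dimension $\rho$. Also $\dim(\mathcal Z\cap\mathcal E_{-1})=n-d$. Therefore

$$\dim S_k\le n-d+\rho(q+1),\qquad\dim S_{N'}\ge\rho(q+1)-\sum_ik_i.$$

It follows that $S_{k+1}=S_k$ for some $k$ with $N'+d\le k\le N'+n+\sum k_i=N$.

Put $S'=S_k\cap\mathcal E_{q-1}$ and $M=S'+\sum_i\mathcal AE_i$. Then $S_k=S'+\sum KE_i$. Independence of the leading vectors gives $M\cap\mathcal E_q=S_k$.

Since $GS'\subseteq S_{k+1}=S_k$, the space $M$ is an $\mathcal A$-module, and it contains $B_0$. By (2), $\phi_lS'\subseteq S_k$ for $l<0$, and $\phi_lE_i\in S_k$ for every $l$. By (3), $M$ is invariant under $\phi_l$ for $l<0$. Lemma 2 now gives

$$\Omega_\infty\cap\mathcal E_q\subseteq(H+M)\cap\mathcal E_q=H+S_k\subseteq\Omega_N.\qquad◀$$

#### Proof of Lemma 3

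Let $P=\phi^i_{l_0}P^-$ be a successor of $P^-\in B_{j-1}$, and keep $i$ fixed. For a form $\omega\in\mathcal Z$ lying in $U_j$, call the first $\phi^i_l\omega$ outside $U_j$, if there is one, its *leading derivative*.

By (3), multiplying $\omega$ by a nonzero $C\in\mathcal A$ changes its leading derivative, modulo $U_j$, only by a nonzero scalar factor. Since $r_j=1$, fact (B) shows that any two elements of $B_j\setminus U_{j-1}$ have a common nonzero multiple modulo $U_{j-1}$. So all their leading derivatives are $K$-proportional modulo $U_j$.

Let $\psi$ be any of the fields $\phi^{i'}_{l'}$. Since $[\psi,\phi^i_l]\in\Delta$,

$$\phi^i_l(\psi P^-)\equiv\psi(\phi^i_lP^-)\pmod{U_j}.$$

The right side lies in $U_j$ for $l<l_0$ and equals $\psi P$ for $l=l_0$. Thus, modulo $U_j$, the form $\psi P$ is either zero or the leading derivative of $\psi P^-$. Hence $P$ is pure. By (3), $U_{j+1}$ is spanned by $U_j$ and the $\psi P$, so $r_{j+1}\le1$.

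Now let $r_{j+1}=1$, and let $P$ be pure with successor $P^+=\phi^i_{l_1}P$. Write $\phi^i_lP\equiv\kappa^lP^+$ modulo $U_j$, so that $\kappa^l=0$ for $l<l_1$ and $\kappa^{l_1}=1$.

Let $\omega\in B_j$, with $\sigma(\omega)\equiv C\sigma(P)$ modulo $U_{j-1}$ and $C\in\mathbb D$. For $l\ll0$ we have $\phi^i_l\omega=0$, and (3) gives

$$\sum_{b\ge l_1-l}C^{[b]}\kappa^{l+b}=0.$$

If $C_-\ne0$, then $\deg C^{[b]}=\deg C_--b$ for all large $b$, so the first term cannot cancel. Hence $C\in\mathcal A$. ◀

#### Proof of Proposition 2

We have $L\le n$ and $k\le n-1$. We may assume $L+k>n$, so that $L\ge2$ and $k\ge1$. Let $P^+=\phi^i_{L-1}P$ be the successor.

**Step 1: prolongation.** We replace the $\phi_l$ by derivations that commute with $G$. They represent variations of the initial state along $\Delta$ and variations of the known inputs.

Let $\iota$ range over $\{1,\dots,d\}$ and over all pairs $(i',a)$ with $i'\le m_u$ and $a\ge0$. Adjoin indeterminates $x_{b,\alpha}$, for $b\le d$ and nonzero multi-indices $\alpha$ in these labels. Call the new field $\mathcal K$, and define

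$$D_\iota=\sum_bx_{b,\iota}X_b+\sum_{b,\alpha}x_{b,\alpha+\iota}\frac{\partial}{\partial x_{b,\alpha}}+F_\iota,$$

where $F_\iota=0$ for $\iota\le d$, and $F_{(i',a)}=\sum_l(t^a)^{(l)}\,\partial/\partial u_{i'}^{(l)}$. The $D_\iota$ commute with each other. Their restrictions to $K$ form a basis of the $\mathcal K$-span of all the $\phi^{i'}_l$.

Extend $G$ by $Gx_{b,\alpha}=D^\alpha Gx_b$. The commutator $[G,D_\iota]$ annihilates the $x_{b,\alpha}$, the $u_{i'}^{(a)}$ and $x_1,\dots,x_d$. On $K$ it is a combination of the $\phi^{i'}_l$, so it is zero. The $\zeta_a$ with $a\ge0$ commute with $D_\iota$, and so do their iterated brackets with $G$. Hence $\sigma(D_\iota\omega)=D_\iota\sigma(\omega)$ for every form.

From now on, forms, $\mathcal A$, $\mathbb D$ and the $U_j$ are taken over $\mathcal K$, and $\nabla$ includes the $x_{b,\alpha}$. Facts (A) and (B) remain valid, and degrees modulo $U_j$ are unchanged. Set

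$$\mathcal N_j=\operatorname{span}\{\nabla G^lD^\alpha h_s:l\ge0,\ |\alpha|\le j\}.$$

For $\omega\in\mathcal Z$, the $D_\iota\omega$ and the $\phi^{i'}_l\omega$ have the same span. Therefore $B_j\subseteq\mathcal N_j$ and $U_j=\mathbb D\sigma(\mathcal N_j)$.

By purity, $D_\iota P\equiv\kappa_\iota D_1P$ modulo $U_j$, with $\kappa_\iota\in\mathcal K$ and $\kappa_1=1$. Here $D_1P\notin U_j$, because the $x_{b,1}$ are indeterminates and $\Delta P\not\subseteq U_j$. Write $\kappa=(\kappa_1,\dots,\kappa_d)$.

Let $f^i=\sum_{b\le d}\tilde f_bD_b$ on $K$. Then $\phi^i_l$ has components $(-1)^l\tilde f^{(l)}$ for $l\ge0$. Hence $\langle\kappa,\tilde f^{(l)}\rangle$ vanishes for $l\le L-2$, but not for $l=L-1$. Differentiating these relations shows that

$$\kappa,\dot\kappa,\dots,\kappa^{(L-1)}\ \text{are independent}.\tag{5}$$

Since $L\ge2$, we can fix a component $\lambda=\kappa_{b_0}$ with $\dot\lambda\ne0$.

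**Step 2: two test variations.** By (A), there is a column $z$ over $\mathbb D$, of degree at most $-k$, with $U_jz=0$ and $\sigma(D_1P)z=1$. A row $R\in U_j$ is congruent to some $C\sigma(P)$ modulo $U_{j-1}$. Thus

$$(D_\iota R)z=(D_1R)z\,\kappa_\iota\qquad(R\in U_j).\tag{6}$$

Let $\xi=(-D_1)^jz$, whose degree is also at most $-k$. Leibniz's rule gives $R\xi=(D_1^jR)z$ for $R\in U_1$. For a form $\omega$ and a scalar $\theta$, write

$$\omega^z=\sigma(\omega)z,\qquad\theta^z=(\nabla\theta)^z,\qquad\theta^\xi=\sigma(\nabla\theta)\xi,\qquad\theta^\circ=(\theta^\xi)^*.$$

Since $U_{j+1}z\ne0$, equation (6) provides an output $h$ such that

$$c:=(D_1^{j+1}h)^z\ne0,\qquad(D_\iota h)^\xi=c\,\kappa_\iota.$$

The function $D_1^{j+1}h$ does not depend on the unknown inputs, so $\deg c\le-k-1$.

Let $Q=\sum Q_lG^l$ be the monic operator of least degree with $Q\nabla h\in B_0$. With $Dh=(D_1h,\dots,D_dh)$, we have $Q[Dh]=0$, and the $(Dh)^{(l)}$ with $l<\deg Q$ are independent.

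By Lemma 3, $D_1^j(Q\nabla h)\equiv\pi P$ modulo $U_{j-1}$, for some $\pi\in\mathcal A$. Applying $D_1$ and multiplying by $z$ gives $Qc=\pi$. Put $\beta=\deg\pi\ge0$.

Choose $v\in\mathcal K^d$ such that, for $l<\deg Q$, the coefficient of $G^{-1}$ in $G^lc$ is $\langle(Dh)^{(l)},v\rangle$. Then

$$c=\sum_bD_bh\,G^{-1}v_b,\qquad(G^lc)_-=\sum_b(D_bh)^{(l)}G^{-1}v_b.\tag{7}$$

Indeed, the difference of the two sides of the first identity has degree less than $-\deg Q$. Its product with $Q$ is therefore a differential operator of negative degree, hence zero. The second identity follows by induction on $l$.

By (7), $c=\sum_l(-1)^l\langle Dh,v^{(l)}\rangle G^{-1-l}$. So $\langle Dh,v^{(l)}\rangle$ vanishes for $l<k$, but not for every $l$. The span of the $v^{(l)}$ thus has dimension at least $k+1$. Since $L+k+1>d$, (5) shows that $\kappa$ does not annihilate this span. Consequently there is a least $\tau\ge1$ with

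$$\mu:=\langle\kappa,v^{(\tau-1)}\rangle\ne0,\qquad\text{and }\tau\le d.\tag{8}$$

**Step 3: the second variation.** In the rest of the proof, $\equiv$ means equality modulo series of degree at most $-2k-1$. Let $Z_\nu$ run over the coordinates $x_b$, $x_{b,\alpha}$, $w_{j'}^{(a)}$. For $\omega=\sum\omega_\nu\nabla Z_\nu$ and $\chi\in\mathcal K$, define

$$\Theta_\omega(\chi)=\sum_\nu\omega_\nu^\circ\,\chi\,Z_\nu^z.$$

The product rule gives

$$\Theta_{b\omega}(\chi)=\Theta_\omega(b\chi)+b^\circ\chi\,\omega^z.$$

Suppose that $Y$ is affine in $w_1,\dots,w_m$, with coefficients free of the unknown inputs. Then

$$\Theta_{\nabla Y}(\chi)=\sum_{\nu,\nu'}Z_{\nu'}^\circ(\partial_{\nu'}\partial_\nu Y)\chi Z_\nu^z\equiv0,$$

because each term has one factor of degree at most $-k-1$ and another of degree at most $-k$. This is where the form of (1) is used: $\Theta_{\nabla\dot Z}\equiv0$ for every coordinate $Z$.

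For $\omega=b\nabla Z$, using $\dot b^\circ=-b^\circ G$, we get

$$\Theta_{G\omega}(\chi)\equiv-b^\circ G\chi Z^z+b^\circ\chi GZ^z=-\Theta_\omega(\dot\chi).$$

By additivity this holds for every form. Hence, for $C=\sum C_lG^l\in\mathcal A$,

$$\Theta_{C\omega}(\chi)\equiv\Theta_\omega(C^*[\chi])+\sum_lC_l^\circ\chi G^l\omega^z.\tag{9}$$

If the $\theta_\nu$ are functions of the form $G^lD^\alpha h_s$, then $\Theta_{\nabla\theta_\nu}\equiv0$, and so

$$\Theta_{\sum b_\nu\nabla\theta_\nu}(\chi)\equiv\sum_\nu b_\nu^\circ\chi\,\theta_\nu^z.\tag{10}$$

We claim that

$$\omega\in\mathcal N_{j+1},\quad\omega^z=0\quad\Longrightarrow\quad\Theta_\omega\equiv0.\tag{11}$$

Since $r_{j+1}=1$, such an $\omega$ lies in $U_j$. By (B), $C\omega\in\mathcal N_j$ for some nonzero $C\in\mathcal A$. Then (9) and (10) give $\Theta_\omega(C^*[\chi])\equiv0$ for all $\chi$. Each coefficient of $\Theta_\omega(\chi)$ has the form $A[\chi]$, with $A\in\mathcal A$. If $AC^*$ annihilates all powers of $t$, then $AC^*=0$, so $A=0$. This proves (11).

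Put $\Theta=\Theta_{D_1P}$. For a map $\Phi:\mathcal K\to\mathbb D$, define

$$(\delta\Phi)(\chi)=\Phi(\chi)\lambda-\Phi(\lambda\chi).$$

Expand $P$ in the generators of $\mathcal N_j$. Equations (6) and (10) give $\Theta_{D_\iota P}(\chi)\equiv\Theta(\chi)\kappa_\iota$. Applying (11) to $D_{b_0}P-\lambda D_1P$, we find

$$(\delta\Theta)(\chi)\equiv\lambda^\circ\chi,\qquad\delta^2\Theta\equiv0.\tag{12}$$

**Step 4: the bound $2k\le\tau+1$.** Apply $\theta\mapsto\theta^\circ$ to $Q[D_bh]=0$. This gives

$$\sum_lQ_l^\circ(D_bh)^{(l)}=-(Qc\kappa_b)^*=-\kappa_b\pi^*.$$

For $\omega_0=Q\nabla D_1^{j+1}h$, equations (10) and (7) now yield

$$\Theta_{\omega_0}(\chi)\equiv\sum_lQ_l^\circ\chi(G^lc)_+-\sum_b\kappa_b\pi^*\chi G^{-1}v_b.$$

Each $(G^lc)_+$ has degree at most $\beta$. Also $\omega_0^z=\pi$, so (11) applies to $\omega_0-\pi D_1P$. Together with (9), this gives

$$\Theta(\pi^*[\chi])+\sum_b\kappa_b\pi^*\chi G^{-1}v_b\equiv\sum_{l=0}^{\beta}A_l\chi G^l,\tag{13}$$

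with $A_l\in\mathbb D$ independent of $\chi$.

We apply powers of $\delta$ to (13), using the two identities

$$\delta(\Phi\circ C)=(\delta\Phi)\circ C+\Phi\circ[\lambda,C],\qquad\delta(\chi\mapsto A\chi A')=(\chi\mapsto A\chi[A',\lambda]).$$

The right side of (13) is annihilated by $\delta^{\beta+1}$. By (12), the first term on the left is annihilated by $\delta^{\beta+2}$, up to $\equiv$.

Let $\Lambda_a=[\dots[G^{-1},\lambda],\dots,\lambda]$, with $a$ commutators. Its leading term is $(-1)^aa!\,\dot\lambda^aG^{-1-a}$. Thus $\Gamma=\pi^*\Lambda_{\beta+2}$ has degree exactly $-3$. Taking $\chi=1$, we obtain

$$0\equiv\sum_b\kappa_b\Gamma v_b=\sum_l\langle\kappa,v^{(l)}\rangle\Gamma^{[l]}.$$

By (8), the right side has degree exactly $-\tau-2$. Therefore $2k\le\tau+1\le n+1$.

This proves $L+k\le\gamma$, except when $n$ is odd, $L=d=\tau=n$ and $2k=n+1$.

**Step 5: the remaining case.** We exclude it by computing $\lambda^\circ$.

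First, the $(Dh)^{(l)}$ span $\mathcal K^n$. Their annihilator is $G$-invariant, so by the argument of Lemma 1 it is invariant under all $\zeta_a$. Each vector $\eta$ of its reduced echelon basis is then annihilated by all $\zeta_a$. Hence

$$0=\langle Dh,\eta\rangle^\xi=\sum_b\eta_b\,c\,\kappa_b.$$

The leading coefficient gives $\langle\kappa,\eta\rangle=0$. By (5), with $L=n$, the annihilator is zero.

For $\iota=(i,a)$, write $D_\iota=\sum_b\eta^a_bD_b+F_\iota$ on $K$. Commutation with $G$ gives $\dot\eta^a=t^a\tilde f$. Also $D_\iota h=\langle Dh,\eta^a\rangle$ and $\kappa_\iota=\langle\kappa,\eta^a\rangle$, the latter because $F_\iota P\in U_j$. Set

$$\varepsilon_b=\tilde f_b^\xi+\sum_{b'}\tilde f_{b'}G^{-1}v_b\kappa_{b'}.$$

Multiplication by $G$ verifies the identity

$$(\eta^a_b)^\xi-G^{-1}v_b\kappa_\iota+\sum_{b'}\eta^a_{b'}G^{-1}v_b\kappa_{b'}=G^{-1}t^a\varepsilon_b.$$

Multiply on the left by $D_bh$ and sum over $b$. By (7), the left side becomes $(D_\iota h)^\xi-c\kappa_\iota=0$. So $\sum_bD_bh\,G^{-1}t^a\varepsilon_b=0$ for all $a\ge0$.

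Commutators with $t$ give $\sum_bD_bh\,G^{-a}\varepsilon_b=0$ for all $a\ge1$. Repeated multiplication by $G$ gives $\sum_b(D_bh)^{(l)}G^{-n}\varepsilon_b=0$ for $l<n$. Hence $\varepsilon=0$.

Since $\langle\kappa,\tilde f^{(l)}\rangle=0$ for $l\le n-2$, it follows by induction that

$$(\tilde f_b^{(l)})^\xi=-\sum_{b'}\tilde f_{b'}^{(l)}G^{-1}v_b\kappa_{b'}\qquad(l\le n-2).$$

Put $W=\sum_b\kappa_bG^{-1}v_b$. Applying $\theta\mapsto\theta^\xi$ to $\langle\kappa,\tilde f^{(l)}\rangle=0$ gives

$$\sum_b\tilde f_b^{(l)}(\kappa_b^\xi-W\kappa_b)=0\qquad(l\le n-2).$$

These $n-1$ vectors $\tilde f^{(l)}$ are independent, and their annihilator is spanned by $\kappa$. So $\kappa_b^\xi-W\kappa_b=\kappa_bA$ for a single $A\in\mathbb D$. Taking $b=1$ gives $A=-W$, and hence $\lambda^\circ=[W,\lambda]^*$.

Because $n$ is odd, $W$ has leading term $\mu G^{-n}$, and $\lambda^\circ$ has leading term $-n\mu\dot\lambda G^{-n-1}$. Apply $\delta^{\beta+1}$ to (13), use (12), and put $\chi=1$:

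$$\lambda^\circ(\beta+1)!\,\pi_\beta\dot\lambda^\beta+\sum_b\kappa_b\pi^*\Lambda_{\beta+1}v_b\equiv0.$$

Here $\pi_\beta$ is the leading coefficient of $\pi$. Since $\binom{-2}{n-1}=n$, both terms have the same leading term,

$$-n\mu(\beta+1)!\,\pi_\beta\dot\lambda^{\beta+1}G^{-n-1}.$$

Their sum has degree $-n-1=-2k$, a contradiction. ◀

## 5. Application: a system of nearly maximal order

This section proves Theorem 2.

### 5.1 The system

Let $s=\lfloor(n-1)/2\rfloor\ge1$ and $\nu=n-s\ge s+1$. With $S=\sum_{l<n}x_{l+1}\partial/\partial x_l$, set

$$A_i=(-1)^i\binom si\sum_{j=1}^mw_jS^i(x_1^{j-1})\qquad(0\le i\le s).$$

The system is

$$\begin{aligned}\dot x_l&=x_{l+1}&&(1\le l<\nu),\\ \dot x_{\nu+i}&=x_{\nu+i+1}+A_i&&(0\le i<s),\\ \dot x_n&=A_s-\sum_jx_1^jw_j+u,\qquad&&y=x_1.\end{aligned}$$

Since $s+1\le\nu$, we have $S^i(x_1^{j-1})=(y^{j-1})^{(i)}$ for $i\le s$. The identity $aw^{(s)}=\sum_i(-1)^i\binom si(a^{(i)}w)^{(s-i)}$ then gives

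$$y^{(n)}=u+\Psi,\qquad\Psi=\sum_{j=0}^my^jR_j,\qquad R_j=w_{j+1}^{(s)}-w_j,$$

where $w_0=w_{m+1}=0$.

Each $x_l-y^{(l-1)}$ is a polynomial in the derivatives of $y$ and $w$ of order less than $s$. So $y,\dots,y^{(n-1)}$ and the $w_j^{(a)}$, together with $t$, are global coordinates on the extended space. At the origin, $\nabla x_n=\nabla y^{(n-1)}-\nabla w_1^{(s-1)}$.

### 5.2 State observability

In these coordinates $f=\partial/\partial y^{(n-1)}$, and $[\partial/\partial y^{(l)},G_0]=\partial/\partial y^{(l-1)}$ for $l\ge1$. Thus $\partial/\partial y$ is an iterated bracket of $f$ and $G_0$.

All the functions $\partial_y^j\Psi$ are therefore observable, and so are the $R_j$ and their time derivatives. From $w_m=-R_m$ and $w_j=w_{j+1}^{(s)}-R_j$ we recover the unknown inputs, and then the state.

### 5.3 The order needed

Fix a point near the origin, at time $0$, and an unknown input with the corresponding derivatives. Let $y_0(t)$ be the output for $u=0$. Consider variations $\delta w$ such that, identically in an indeterminate $Y$,

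$$\sum_{j=0}^mY^j\delta R_j=-(Y-y_0(t))^m\,\delta w_m.\tag{14}$$

The coefficient of $Y^m$ is an identity. The others form an explicit linear system of $m$ differential equations of order $s$. Its solution space has dimension $ms$.

For $y_0=0$, this system reads $\delta w_1^{(s)}=0$ and $\delta w_{j+1}^{(s)}=\delta w_j$. Its solutions are parametrized by the first $ms$ Taylor coefficients of $\delta w_m$. By continuity, the same holds at all points near the origin; only finitely many coordinates are involved.

Choose the solution with $\delta w_m=t^{ms-1}/(ms-1)!+O(t^{ms})$. Complete it to a tangent vector $V$ by setting $\delta y^{(l)}(0)=0$ for $l<n$. At the origin $\delta w_1^{(s-1)}(0)=1$, so $Vx_n=-1$. Hence $Vx_n\ne0$ on a neighbourhood of the origin.

Now apply a piecewise constant known input with fixed values. Uniformly in the durations of the pieces, $y-y_0=O(t^n)$. By (14), the variation of the output satisfies

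$$\delta y^{(n)}=(\partial_y\Psi)\,\delta y-(y-y_0)^m\delta w_m,$$

with zero initial data. Therefore

$$\delta y=O(t^{\,n+mn+ms-1})=O(t^{\check k}).$$

All derivatives of $\delta y$ of order less than $\check k$ with respect to the durations vanish at zero. Thus $V$ annihilates the differential of

$$\mathcal L_{G_0+c_1f}\cdots\mathcal L_{G_0+c_lf}\,h$$

for all $l<\check k$ and all constants $c_1,\dots,c_l$. These differentials span $\Omega_{\check k-1}$. Since $Vx_n\ne0$, we conclude that $\nabla x_n\notin\Omega_{\check k-1}$. ◀

## 6. Conclusion

Let $N(n,m)$ be the least order of Lie derivatives that yields the observability codistribution at all generic points of all systems (1). For $n\ge3$ and $m\ge1$, we have proved

$$m\Big\lfloor\frac{3n-1}2\Big\rfloor+n-1\ \le\ N(n,m)\ \le\ (m+1)\Big\lfloor\frac{3n}2\Big\rfloor+n-1.$$

This determines the leading term $\frac32mn$. For each odd $n$, it also determines the exact rate of growth in $m$. For even $n$, that rate is determined to within one unit, and the exact value of $N(n,m)$ remains open. The upper bound concerns generic points only. For systems in canonical form, the specialized recursions of [1, 8] still converge in fewer steps.
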